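# Finding Most Influential Sets with Refitted Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

A *most influential set* (MIS) is a set of $k$ observations whose deletion moves a regression coefficient furthest. Konrad and Kuschnig (2026) compute it exactly when the controls stay at their full-sample fit. We treat the problem in which the whole regression is refitted. The two problems differ at first order: fixed residuals can understate the maximum influence by an arbitrarily large factor, even when $k/n\to0$.

We give an exact algorithm for the refitted MIS. It runs in polynomial time with high probability if the controls have bounded treewidth, deletions leave the design polynomially conditioned, and the outcome noise has a bounded density. This covers any number of group fixed effects or penalized spline coefficients, binary or continuous treatments, and $k$ proportional to $n$. No separation between competing sets is assumed. Under standard complexity hypotheses, none of the three conditions can be dropped.

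## 1 Introduction

Most influential sets answer a counterfactual question: how different could an estimate have been with $k$ fewer observations? They are used to audit empirical findings and to locate the records that drive them (Broderick et al., 2020; Kuschnig et al., 2021). An analyst who lacked those records would have estimated every part of the model without them, including the controls.

Konrad and Kuschnig (2026) find exact MIS in partial linear models after residualizing once on the full sample. Influence is then a ratio of two sums, which Dinkelbach's method maximizes. Refitting destroys this form. Related audits also hold the nuisance fit fixed, and handle refitting by checks, approximations or conservative bounds (Kim, 2026; *Tipping Fractions*, 2026).

Much less is known about the refitted problem. Influence functions and greedy deletion can miss the optimum (Hu et al., 2024), and recent accelerations are guaranteed only to reproduce the greedy set (Weiner et al., 2027). Moitra and Rohatgi (2023) solve a fractional relaxation in time $n^{O(d^3)}$ for $d$ regressors and prove a conditional $n^{\Omega(d)}$ lower bound. Freund and Hopkins (2023) give efficient exact algorithms for a single binary regressor and for difference-in-differences. Rubinstein and Hopkins (2024) accommodate many dummy variables, but return bounds on the optimum.

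In this paper, we show that the refitted MIS can be found exactly in polynomial time, however many controls there are, provided that they overlap in a tree-like pattern. The only randomness we use is the noise already present in the outcome. To our knowledge, the guarantee is new even for ordinary least squares with a fixed number of controls.

Our tools have two sources. Dynamic programming over bounded-treewidth graphs gives approximation schemes for Gaussian subset selection and for polynomial optimization (Mahalanabis and Štefankovič, 2012; Bienstock and Muñoz, 2018). Bhathena et al. (2026) use it to solve convex quadratic problems with indicators exactly, under an assumed margin. Isolation lemmas supply margins for random linear objectives over $0/1$ vectors (Mulmuley et al., 1987; Beier and Vöcking, 2006; Friedlander, 2026). Our candidates are vectors of regression weights, which can be exponentially close to each other. We therefore need an isolation bound, and an algorithm, that work at every scale.

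### 1.1 Contributions

- **Refitting.** We determine the first-order limit of the refitted maximum influence under fixed effects. It can exceed the orthogonal-score prediction once $k$ outgrows the group size (Theorem 1).
- **Algorithm.** We give an exact algorithm whose cost is polynomial in the inverse of a relative margin (Theorem 2).
- **Theory.** Outcome noise makes this margin inverse-polynomial. This gives our main result, exact MIS selection in polynomial time (Theorem 3).
- **Limits.** The problem is hard on every class of overlap graphs with unbounded treewidth. It is also hard without conditioning, and without noise (Theorem 4).

### 1.2 Outline

Section 2 defines refitted influence and compares it with the fixed-residual version. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bounds. Sections 5 and 6 discuss the results and conclude. The Appendix gives full proofs of all results sketched in the text.

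## 2 Partial Linear Setting

### 2.1 Model and Estimation

In the partial linear model (Robinson, 1988), the outcome $y_i$ is the sum of a treatment term $x_i\beta_0$, an unknown function of covariates, and an error $u_i$. We represent the unknown function by $p$ controls, collected in a matrix $Z$, and write $X=[x,Z]$. We do not assume that this representation is correct.

Some controls may be indicators of disjoint *groups*, each with at least two members. A matrix $\Omega\succeq0$ penalizes the coefficients of the other controls. It leaves the treatment and the group indicators unpenalized, and it may be zero.

For $S\subset[n]$, let $\hat\beta_{-S}$ be the first coordinate of
$$
\arg\min_\theta\ \|y_{-S}-X_{-S}\theta\|_2^2+\theta^\top\Omega\theta ,
$$
where $-S$ drops the rows in $S$. For $\Omega=0$, this is the residualized estimator with both first-stage regressions rerun on the retained sample. For $\Omega\ne0$, it is the partial spline estimator. Put
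$$
\Sigma_{-S}=X_{-S}^\top X_{-S}+\Omega,\qquad \Sigma=X^\top X+\Omega,\qquad R=I-X\Sigma^{-1}X^\top .
$$
Then $0\preceq R\preceq I$, the residual vector is $Ry$, and $R\mathbf 1_g=0$ for every group $g$.

### 2.2 Influence and Most Influential Sets

A set is *admissible* if it contains no entire group. Sparing the last member of a group does not affect the coefficient, because its own intercept fits it exactly. Let $\mathcal F$ be the family of admissible sets of size $k\ge1$, assumed nonempty.

**Definition (Refitted MIS).** The influence of $S$ is $\Delta(S)=\hat\beta-\hat\beta_{-S}$. An MIS is a maximizer of $\Delta$ over $\mathcal F$, and $\Delta_k^{\max}$ is its influence.

Replacing $y$ by $-y$ gives the opposite direction.

**Assumption 1 (Conditioning).** For a given $\kappa\ge1$, every admissible $S$ with $|S|\le2k$ satisfies $\Sigma_{-S}\succeq\Sigma/\kappa\succ0$.

The estimator is linear in the outcome: $\hat\beta_{-S}=\langle a^S,y\rangle$, for a *weight vector* $a^S$ that vanishes on $S$. An MIS thus minimizes $\langle a^S,y\rangle$. Write $a=a^\varnothing=X\Sigma^{-1}e_1$. We use the classical deletion formula (Cook and Weisberg, 1982) in the following form.

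**Proposition 1 (Leave-set-out Weights).** *Under Assumption 1, every admissible $S$ with $|S|\le2k$ has $R_{SS}\succeq I/\kappa$, and*
$$
a^S=a-Rb^S,
$$
*where $b^S$ equals $R_{SS}^{-1}a_S$ on $S$ and zero elsewhere.*

*Proof.* The matrices $X_S\Sigma^{-1}X_S^\top$ and $\Sigma^{-1/2}X_S^\top X_S\Sigma^{-1/2}$ have the same largest eigenvalue, which is at most $1-1/\kappa$. This gives the first claim. Subtracting the normal equations gives $\Sigma(\hat\theta-\hat\theta_{-S})=X_S^\top z$, where $z=y_S-X_S\hat\theta_{-S}$. Hence $(Ry)_S=R_{SS}z$ and $\Delta(S)=a_S^\top z=\langle Rb^S,y\rangle$ for all $y$. ∎

We take $X$, $\Omega$ and $\kappa$ to be rational, with total bit length $L\ge n$. Cramer's rule gives a number $\zeta=2^{-\mathrm{poly}(L)}$, computable from $L$, with the following property. For $S,S'\in\mathcal F$, each nonzero entry of $a^S$ or $a^S-a^{S'}$ has absolute value in $[\zeta,1/\zeta]$.

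### 2.3 Limitations of Existing Approaches

Let $\tilde x$ be the residualized treatment and $\tilde r=Ry$. Konrad and Kuschnig (2026) compute
$$
\Delta_k^{\mathrm{fix}}=\max_{|S|=k}\frac{\sum_{i\in S}\tilde x_i\tilde r_i}{\sum_{i\notin S}\tilde x_i^2}.
$$
For fixed $k$, they relate it to the orthogonal scores $v_iu_i$, where $v_i$ is the population treatment residual. One might expect orthogonality to make refitting negligible whenever $k=o(n)$. It does not.

Suppose the only controls are the indicators of $n/m$ groups of size $m$. Let $x_i$ be a group constant plus $v_i$, and let $y_i-x_i\beta_0$ be a group constant plus $u_i$. The pairs $(v_i,u_i)$ are i.i.d. from a fixed bounded law with $\mathbb Ev=\mathbb Eu=\mathbb E[vu]=0$ and $\mu=\mathbb Ev^2>0$. Define
$$
\Lambda_0=\operatorname{ess\,sup}vu,\qquad
\Lambda=\sup_f\frac1{\mathbb Ef}\left\{\mathbb E[fvu]+\frac{\mathbb E[fv]\,\mathbb E[fu]}{1-\mathbb Ef}\right\},
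$$
where $f=f(v,u)$ takes values in $[0,1]$ and $0<\mathbb Ef<1$.

**Theorem 1 (First-order Effect of Refitting).** *Let $m/\log n\to\infty$ and $k/n\to0$. Then, in probability,*
$$
\frac{n\mu}{k}\Delta_k^{\mathrm{fix}}\to\Lambda_0,\qquad
\frac{n\mu}{k}\Delta_k^{\max}\to
\begin{cases}\Lambda_0&\text{if }k/m\to0,\\ \Lambda&\text{if }k/m\to\infty.\end{cases}
$$

*Proof sketch.* A budget $k\gg m$ can remove a constant fraction of each of a few groups. Their means then move by a constant, which produces the product term in $\Lambda$. See Appendix A1.

**Example (Failure of Fixed Residuals).** If $v$ and $u$ are independent uniform signs, then $\Lambda_0=1$, while $f=\mathbf 1\{v=u=1\}$ gives $\Lambda\ge4/3$.

The ratio can be arbitrarily large. Let $v$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $u$ be uniform on $[-1,1]$ if $v=0$, and uniform on $[-\varepsilon,\varepsilon]$ otherwise. Then $\Lambda_0=\varepsilon$, while $f=\mathbf 1\{v=1\}+\mathbf 1\{v=0,u>0\}$ gives $\Lambda\ge1/8$.

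Both models are correctly specified. The influence-function approximation has the same limit as $\Delta_k^{\mathrm{fix}}$, so it fails in the same way.

## 3 Method

After refitting, deleted observations interact through the off-diagonal entries of $R$. We use the low rank of its off-diagonal blocks.

### 3.1 Low-rank Reduction

Consider a rooted binary tree whose leaves are the observations, and identify each node with the set $A$ of leaves below it. A node *splits* a group if it contains some but not all of its members.

**Definition (Width).** The tree has width at most $w\ge1$ if every node $A$ satisfies $\operatorname{rank}R_{A,A^c}\le w$ and splits at most $w$ groups.

The *overlap graph* joins two controls if both are nonzero for some observation, or if $\Omega$ couples them. Let $G(S)$ be the penalized residual sum of squares from regressing $x_{-S}$ on $Z_{-S}$. Let $G_{\min}$ be its minimum over admissible sets of size at most $2k$.

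**Proposition 2 (Standard Designs).**

*(a) If the overlap graph has treewidth $\tau$, there is a tree of width at most $\tau+2$. For fixed $\tau$, it can be found in polynomial time.*

*(b) Suppose that $G_{\min}>0$, and that the non-group controls $Z_1$ carry a penalty of at least $\lambda I\succ0$. Then Assumption 1 holds for any*
$$
\kappa\ge n\left(1+\frac{\|Z_1\|^2}{\lambda}\right)\frac{G(\varnothing)}{G_{\min}} .
$$
*The middle factor is omitted if all controls are group indicators.*

The proof is in Appendix A2. Part (a) covers the following designs.

| Controls | Bound on $\tau$ |
|---|---|
| Any $q$ covariates | $q$ |
| Any number of group effects, plus $q$ covariates | $q$ |
| Unit and period effects in a panel with $q$ periods | $q$ |
| $q$ basis functions on each cell of any partition | $q$ |
| Univariate B-splines of degree $q$, with any number of knots and a ridge penalty | $q$ |

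Part (b) shows that $\kappa$ is typically polynomial. In a stratified experiment with a binary treatment, $G(\varnothing)\le n/4$ and every nonzero $G(S)$ is at least $1/2$. So $\kappa=n^2$ works whenever the coefficient remains identified after $2k$ deletions. Continuous treatments are treated in Appendix A2.

Low width lets us search near a given set, with an error proportional to the search radius.

**Lemma 1 (Local Search).** *Suppose Assumption 1 holds and a tree of width at most $w$ is given. For $S_0\in\mathcal F$, $\sigma>0$, $\varepsilon\in(0,1)$ and $y'\in\mathbb R^n$, one can find $S\in\mathcal F$ such that*
$$
\langle a^S,y'\rangle\le\min\left\{\langle a^{S'},y'\rangle:S'\in\mathcal F,\ \|a^{S'}-a^{S_0}\|_\infty\le\sigma\right\}+\varepsilon\sigma\|Ry'\|_2 .
$$
*Given $R$ and $a$, this takes $(n\kappa/\varepsilon)^{O(w)}$ arithmetic operations, whatever the value of $\sigma$.*

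*Proof sketch.* The two sides of a node act on each other through two subspaces of dimension at most $w$. We discretize the change in these interactions relative to $S_0$ and apply dynamic programming. See Appendix A3.

### 3.2 Algorithm and Complexity

One call to Lemma 1 cannot separate sets whose influences are exponentially close. Algorithm 1 therefore shrinks the radius repeatedly. Before each reduction, it perturbs the outcomes one at a time to verify that no optimum is lost.

**Algorithm 1 (Refitted $k$-MIS selection).**

1. Choose any $S_0\in\mathcal F$. If $Ry=0$, return $S_0$. Otherwise set $\sigma\leftarrow1/\zeta$ and $\delta\leftarrow\|Ry\|_1$.
2. While $\sigma\ge\zeta$:
   - Set $\eta\leftarrow\delta\sigma/6$ and $Y\leftarrow\{y\}\cup\{y\pm\delta e_i:i\in[n]\}$.
   - For each $y'\in Y$, apply Lemma 1 with center $S_0$, radius $\sigma$ and additive error at most $\eta$. Call the result $S(y')$.
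   - If $\langle a^{S(y)}-a^{S(y')},y'\rangle\le2\eta$ for all $y'\in Y$, set $S_0\leftarrow S(y)$ and $\sigma\leftarrow\sigma/2$. Otherwise set $\delta\leftarrow\delta/2$.
3. Return $S_0$.

The cost depends on the following quantity, which the algorithm does not need to know.

**Definition (Relative Margin).** For an MIS $S^\star$, let $\delta(y)$ be the supremum of all $\delta\ge0$ such that
$$
\Delta(S^\star)-\Delta(S)\ge\delta\,\|a^S-a^{S^\star}\|_\infty\qquad\text{for all }S\in\mathcal F .
$$

The value does not depend on the choice of $S^\star$. It can be large even when the best two sets are nearly tied.

### 3.3 Optimization Exactness of Algorithm 1

**Theorem 2 (Exact Refitted MIS Selection).** *Suppose Assumption 1 holds and a tree of width at most $w$ is given. For every $y$, any set returned by Algorithm 1 is an MIS. If $\delta(y)>0$, the algorithm stops within*
$$
L^{O(1)}\left\{n\kappa\left(1+\frac{\|Ry\|_2}{\delta(y)}\right)\right\}^{O(w)}
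$$
*arithmetic operations.*

*Proof sketch.* A passed test places every optimal weight vector within $\sigma/2$ of the new center. The test always passes once $\delta\le\delta(y)$. See Appendix A4.

### 3.4 Polynomial Time for Partial Linear Models

We condition on the design, which may be arbitrary.

**Assumption 2 (Outcome Noise).** Given the other outcomes, each $y_i$ has a density bounded by $\varphi$.

The errors may be heteroskedastic, dependent or heavy-tailed.

**Theorem 3 (Exact MIS in Polynomial Time).** *Under Assumptions 1 and 2, there is an absolute constant $C$ such that, for all $t>0$,*
$$
\Pr\{\delta(y)<t\}\le C\,\varphi\,n\sqrt{k\kappa}\,\log(2/\zeta)\,t .
$$
*Consequently, given a tree of width at most $w$, and for every $\rho\in(0,1)$, Algorithm 1 returns an exact MIS within*
$$
\left\{\frac{L\kappa\,(1+\varphi\|Ry\|_2)}{\rho}\right\}^{O(w)}
$$
*arithmetic operations with probability at least $1-\rho$.*

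*Proof sketch.* The optimal weight on observation $i$ is monotone in $y_i$. Its sign and order of magnitude therefore change only polynomially often, and the noise keeps $y_i$ away from these changes. This gives a margin on the coordinates in $S\cup S^\star$. The geometry of least squares extends it to all coordinates. See Appendix A5.

**Remark 3.1 (Scaling).** Neither $k$ nor $p$ enters the exponent. In a correctly specified, unpenalized model with i.i.d. Gaussian errors, $\varphi\|Ry\|_2=O_p(\sqrt n)$ at every noise level.

## 4 Lower Bounds

Each condition of Theorem 3 is needed. Say that an algorithm *solves* a family of designs if, for each design in the family, it returns an MIS with probability at least $0.9$ when $y\sim N(0,I_n)$. The algorithm may be randomized and reads the digits of $y$ on demand. This model is correctly specified, with all coefficients zero.

**Theorem 4 (Necessity of the Conditions).** *The following hold already for $\Omega=0$.*

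*(a) Width. Let $\mathcal G$ be any recursively enumerable class of graphs with unbounded treewidth. No algorithm solves the designs with overlap graph in $\mathcal G$ in time polynomial in $L$ and $\kappa$, unless Clique has a randomized fixed-parameter algorithm. Under the randomized exponential time hypothesis, no algorithm solves all designs in time $f(w)(L\kappa)^{o(w)}$, for any computable $f$.*

*(b) Conditioning. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm solves the designs whose overlap graph is a path in time polynomial in $L$.*

*(c) Noise. For arbitrary rational outcomes, finding an MIS is NP-hard, even if the only control is an intercept and $\kappa=2$.*

*Proof sketch.* For (a) and (b), we encode a constraint problem in the design. A solution corresponds to a deletion after which the controls almost explain the treatment, so that the noise is strongly amplified. For (c), the refitted intercept encodes Partition. See Appendix A6.

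Theorems 3 and 4(a) form a dichotomy. For polynomially conditioned designs with noisy outcomes, and under the stated hypothesis, a class of overlap graphs permits exact MIS selection in polynomial time if and only if its treewidth is bounded.

## 5 Discussion

### 5.1 Practical Use

Theorem 1 indicates when fixed residuals suffice. In its setting, they are accurate to first order when $k$ is small relative to a *group*. Being small relative to the sample is not enough. Moving an estimate by one standard error takes about $\sqrt n$ deletions there, so the distinction matters once groups are much smaller than $\sqrt n$.

### 5.2 Limitations

The polynomial in Theorem 3 has high degree, and we report no implementation. The bound holds with high probability, and we make no claim about expected time. Exactness requires a valid bound $\kappa$. Discrete outcomes are covered by Theorem 2 but not by Theorem 3. The basis and the penalty are held fixed, so cross-fitted estimators and learners that choose new features after deletion are not covered.

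### 5.3 Extensions

Theorem 4(a) allows arbitrary entries in the design. It leaves open whether pure two-way fixed effects are tractable when both factors have many levels. The margin bound in Theorem 3 holds at any width, so only an analogue of Lemma 1 would be needed.

## 6 Conclusion

Refitting the controls can change maximum influence at first order, and it makes MIS selection NP-hard even with a single intercept. Ordinary outcome noise removes this hardness for polynomially conditioned designs of bounded treewidth. For those designs, the set that most changes the refitted estimate can be found exactly in polynomial time.

## References

- Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- Bhathena, A., Fattahi, S., Gómez, A. and Küçükyavuz, S. (2026). Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.
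- Bienstock, D. and Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28.
- Bodlaender, H. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.
- Broderick, T., Giordano, R. and Meager, R. (2020). An automatic finite-sample robustness metric. arXiv:2011.14999.
- Chen, J., Huang, X., Kanj, I. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72.
- Cook, R. D. and Weisberg, S. (1982). *Residuals and Influence in Regression.* Chapman and Hall.
- Freund, D. and Hopkins, S. (2023). Towards practical robustness auditing for linear regression. arXiv:2307.16315.
- Friedlander, M. (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
- Garey, M. and Johnson, D. (1979). *Computers and Intractability.* Freeman.
- Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73.
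- Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54.
- Hu, Y., Hu, P., Zhao, H. and Ma, J. (2024). Most influential subset selection: Challenges, promises, and beyond. *NeurIPS.*
- Kim, K. (2026). Data-poisoning audits for causal effect estimation. arXiv:2607.19692.
- Konrad, L. D. and Kuschnig, N. (2026). Finding most influential sets. *ICML.* arXiv:2606.05919.
- Kuschnig, N., Zens, G. and Crespo Cuaresma, J. (2021). Hidden in plain sight: Influential sets in linear models. CESifo working paper.
- Mahalanabis, S. and Štefankovič, D. (2012). Subset selection for Gaussian Markov random fields. arXiv:1209.5991.
- Moitra, A. and Rohatgi, D. (2023). Provably auditing ordinary least squares in low dimensions. *ICLR.* arXiv:2205.14284.
- Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
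- Robinson, P. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.
- Rubinstein, I. and Hopkins, S. (2024). Robustness auditing for linear regression: To singularity and beyond. arXiv:2410.07916.
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*
- *Tipping Fractions for Regression Conclusions* (2026). arXiv:2612.31775.
- Weiner, T., Azar, E. and Nadler, B. (2027). A fast algorithm for the most influential subset selection problem. arXiv:2612.49371.

## A1 Proof of Theorem 1

**Step 1: a deletion identity.** By Hoeffding's inequality and a union bound, the group means of $v$ and $u$ are uniformly $o_p(1)$. Hence $T=\sum_i\tilde x_i^2=n\mu(1+o_p(1))$, the estimator $\hat\beta$ is consistent, and
$$
\max_i\left(|\tilde x_i-v_i|+|\tilde r_i-u_i|\right)=o_p(1).
$$
We work on the event that all these variables are bounded by a constant $C$.

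For admissible $S$, put $S_g=S\cap g$, $k_g=|S_g|$ and
$$
W_g=\sum_{i\in S_g}\tilde x_i\tilde r_i+\frac{\big(\sum_{i\in S_g}\tilde x_i\big)\big(\sum_{i\in S_g}\tilde r_i\big)}{m-k_g}.
$$
Define $C_g$ in the same way, with $\tilde x$ in place of $\tilde r$. Both $\tilde x$ and $\tilde r$ sum to zero in each group, and $\sum_i\tilde x_i\tilde r_i=0$. Demeaning the retained sample therefore gives
$$
\Delta(S)=\frac{\sum_gW_g}{T-\sum_gC_g}.
$$
The sums in parentheses are at most $C\min(k_g,m-k_g)$ in absolute value, so $W_g$ and $C_g$ are $O(k_g)$. The denominator is thus $n\mu(1+o_p(1))$ uniformly in $S$. The same holds for the fixed-residual denominator.

**Step 2: fixed residuals and small budgets.** For each $\varepsilon>0$, a positive limiting fraction of observations has $v_iu_i>\Lambda_0-\varepsilon$. Since $k=o(n)$, the $k$ largest values of $\tilde x_i\tilde r_i$ sum to $k(\Lambda_0+o_p(1))$. This gives the limit of $\Delta_k^{\mathrm{fix}}$. If $k=o(m)$, every size-$k$ set is admissible and the product terms total $O(k^2/m)=o(k)$. So $\Delta_k^{\max}$ has the same limit.

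**Step 3: attainable group moments.** Let $\xi=(1,v,u,vu)$ and $\tilde\xi_i=(1,\tilde x_i,\tilde r_i,\tilde x_i\tilde r_i)$. Define the compact sets
$$
\mathcal Z=\{\mathbb E[f\xi]:0\le f\le1\},\qquad
\mathcal Z_g=\Big\{\frac1m\sum_{i\in J}\tilde\xi_i:J\subseteq g\Big\}.
$$
The convex set $\mathcal Z$ has support function $\theta\mapsto\mathbb E\langle\theta,\xi\rangle_+$. The convex hull of $\mathcal Z_g$ has support function $\theta\mapsto m^{-1}\sum_{i\in g}\langle\theta,\tilde\xi_i\rangle_+$. By Step 1 and Hoeffding's inequality on a finite net, their difference is $o_p(1)$, uniformly over groups and unit vectors $\theta$.

Each point of the hull equals $m^{-1}\sum_if_i\tilde\xi_i$ for some $f\in[0,1]^g$. A vertex of the polytope of such $f$ has at most four fractional coordinates. The point is therefore within $O(1/m)$ of $\mathcal Z_g$. It follows that the Hausdorff distance between $\mathcal Z_g$ and $\mathcal Z$ is $o_p(1)$, uniformly in $g$.

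Let $\Psi(\alpha,s,t,c)=c+st/(1-\alpha)$. Its gradient is bounded on the convex set $\{\alpha<1,\ |s|,|t|\le C(1-\alpha)\}$. So it extends to a Lipschitz function on the closure, which contains $\mathcal Z$ and every $\mathcal Z_g$. We have $W_g=m\Psi\big(m^{-1}\sum_{i\in S_g}\tilde\xi_i\big)$.

Since $|\Psi|=O(\alpha)$ on $\mathcal Z$, the constant $\Lambda$ is finite. Small multiples of $\mathbf 1\{vu>\Lambda_0-\varepsilon\}$ show that $\Lambda\ge\Lambda_0\ge0$. Also $\Psi\le\Lambda\alpha$ on all of $\mathcal Z$, because $\Psi=0$ at its points with $\alpha\in\{0,1\}$.

**Step 4: large budgets.** Fix a small $\varepsilon>0$. If $k_g\ge\varepsilon m$, Step 3 gives $W_g\le(\Lambda+o_p(1))k_g$. If $k_g<\varepsilon m$, Step 1 gives $W_g\le(\Lambda_0+O(\varepsilon)+o_p(1))k_g$. Summing over groups proves the upper bound.

For the lower bound, take $f$ within $\varepsilon$ of the supremum. By Step 3, every group has a subset of size $k_g=(\mathbb Ef+o_p(1))m$ with $W_g\ge(\Lambda-\varepsilon-o_p(1))k_g$. Delete these subsets one group at a time until the next would exceed the budget. This uses $O(k/m)=o(n/m)$ groups. Fewer than $m$ deletions remain. Placing them in one unused group changes the numerator by $O(m)=o(k)$. Letting $\varepsilon\to0$ completes the proof. ∎

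## A2 Proof of Proposition 2

**Part (a).** Take a tree decomposition of width $\tau$, which can be found in linear time for fixed $\tau$ (Bodlaender, 1996). Add the treatment column to every bag. The nonzero controls of an observation form a clique, so they lie in some bag. Attach the observation there as a new leaf, with a copy of that bag. Root the tree and make it binary by duplicating bags. Then discard branches without observations and suppress nodes with one child.

Each non-root node $A$ corresponds to an edge of the decomposition. Let $J$ be the intersection of the bags at the ends of this edge, so $|J|\le\tau+2$. The other columns split into sets $J_1$ and $J_2$ such that rows in $A$ vanish on $J_2$, rows in $A^c$ vanish on $J_1$, and $\Sigma_{J_1J_2}=0$. Block inversion gives
$$
\Sigma^{-1}=\operatorname{diag}\big(\Sigma_{J_1J_1}^{-1},\Sigma_{J_2J_2}^{-1},0\big)+N,\qquad\operatorname{rank}N\le|J| .
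$$
The first term contributes nothing to $R_{A,A^c}=-X_A\Sigma^{-1}X_{A^c}^\top$, whose rank is therefore at most $|J|$. The indicator of any group split by $A$ must belong to $J$.

**Part (b).** Let $M$ be the analogue of $R$ for the controls alone, so that $c^\top Mc$ is the penalized residual sum of squares of $c$. Let $c$ be supported on an admissible $S$ with $|S|\le2k$.

The vector $c$ vanishes somewhere in each group. By Cauchy–Schwarz, demeaning within groups leaves a squared norm of at least $\|c\|_2^2/n$. Let $D$ be the matrix of group indicators. For all $\alpha$ and $\gamma$,
$$
\|c-D\alpha\|_2^2\le\left(1+\frac{\|Z_1\|^2}{\lambda}\right)\left(\|c-D\alpha-Z_1\gamma\|_2^2+\lambda\|\gamma\|_2^2\right).
$$
Hence $c^\top Mc\ge\|c\|_2^2/\{n(1+\|Z_1\|^2/\lambda)\}$.

Next, $G(\varnothing)=x^\top Mx$, and $G(S)\le(x-sc)^\top M(x-sc)$ for every real $s$. Minimizing over $s$ gives $(c^\top Mx)^2\le\{G(\varnothing)-G(S)\}\,c^\top Mc$. Therefore
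$$
c^\top Rc=c^\top Mc-\frac{(c^\top Mx)^2}{G(\varnothing)}\ge\frac{G(S)}{G(\varnothing)}\,c^\top Mc\ge\frac{\|c\|_2^2}{\kappa}.
$$
The matrix $\Sigma$ is positive definite, because its control block is positive definite and $G(\varnothing)>0$. The eigenvalue identity in the proof of Proposition 1 now yields Assumption 1. ∎

**Remark A2.1 (Continuous Treatments).** Suppose that, given $Z$, the $x_i$ are independent with densities bounded by $\varphi_x$, and that $2k+p\le n/2$. Each $G(S)$ is at least the squared norm of a projection of $x$ onto a subspace of dimension $d\ge n/2$. Such a projection has density at most $(C\varphi_x)^d$ (Rudelson and Vershynin, 2015). For a small absolute constant $c_0$, it follows that $\Pr\{G(S)<c_0n/\varphi_x^2\}\le4^{-n}$. Thus $G_{\min}\ge c_0n/\varphi_x^2$ with probability at least $1-2^{-n}$.

## A3 Proof of Lemma 1

Write $a^0=a^{S_0}$, $b^0=b^{S_0}$ and $r'=Ry'$. Set
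$$
B=\kappa n\sigma,\qquad h=\frac{\varepsilon\sigma}{7\kappa n^2}.
$$
A choice of *anchors* is a choice of one member $j_g$ of each group $g$. It defines a vector $t$, with $t_i=b^0_{j_g}$ for $i\in g$ and $t_i=0$ for ungrouped $i$. This vector satisfies $Rt=0$.

**Step 1: nearby sets have small corrections.** Let $S'\in\mathcal F$ satisfy $\|a^{S'}-a^0\|_\infty\le\sigma$. Choose each anchor outside $S'$, and also outside $S_0$ whenever possible. Put $c=b^{S'}-b^0+t$. Proposition 1 gives $Rc=a^0-a^{S'}$, and hence
$$
c_i=t_i-b_i^0\ \ (i\notin S'),\qquad (Rc)_i=a_i^0\ \ (i\in S'),\qquad\langle c,r'\rangle=\langle a^0-a^{S'},y'\rangle. \tag{1}
$$
The vector $t$ vanishes on every group not contained in $S_0\cup S'$, and $c$ vanishes at every anchor. So the support of $c$ is an admissible subset of $S_0\cup S'$. Therefore
$$
\|c\|_2^2/\kappa\le c^\top Rc\le\|c\|_2\sqrt n\,\sigma,
$$
which gives $\|c\|_2\le B$.

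**Step 2: nets.** As in the fast multipole method (Greengard and Rokhlin, 1987), we attach to each node $A$ an outgoing field $R_{A^c,A}c_A$ and an incoming field $R_{A,A^c}c_{A^c}$. Each has sup norm at most $B$ and lies in a known subspace of dimension $d\le w$.

Take a basis matrix of such a subspace, and find by enumeration the $d$ rows with the largest absolute determinant. By Cramer's rule, every coordinate of a vector in the subspace is a combination of these $d$ coordinates, with coefficients in $[-1,1]$. Place a grid of mesh $h/w$ on $[-B,B]$ in each of the $d$ coordinates. This gives a *net* of at most $(3Bw/h)^w$ vectors, which approximates every possible field within $h$ in sup norm.

**Step 3: the dynamic program.** A labeling gives each node $A$:

- a count $k_A\in\{0,\dots,k\}$;
- an anchor for each group that $A$ splits;
- vectors $O_A$ and $F_A$ from its outgoing and incoming nets.

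Each leaf $i$ also receives a number $\hat c_i$. The labeling is *valid* if the following conditions hold.

- The root has count $k$ and incoming field zero.
- If $A$ has children $A_1$ and $A_2$, then $k_A=k_{A_1}+k_{A_2}$, and the three nodes agree on the anchors they share. Moreover,
$$
\big\|O_A-O_{A_1}|_{A^c}-O_{A_2}|_{A^c}\big\|_\infty\le3h,\qquad
\big\|F_{A_1}-F_A|_{A_1}-O_{A_2}|_{A_1}\big\|_\infty\le3h,
$$
and the second inequality also holds with the children exchanged.
- Each leaf satisfies $\|O_{\{i\}}-R_{\{i\}^c,i}\,\hat c_i\|_\infty\le3h$ and is either kept or deleted.
- A *kept* leaf has count $0$ and $\hat c_i=t_i-b_i^0$, where $t_i$ is determined by the leaf's anchor label.
- A *deleted* leaf has count $1$ and is not the anchor of its group. It satisfies $\hat c_i\in h\mathbb Z\cap[-B,B]$ and $|R_{ii}\hat c_i+F_{\{i\}}-a_i^0|\le3h$.

The *score* of a labeling is $\sum_i\hat c_ir_i'$. Since $B/h=7\kappa^2n^3/\varepsilon$ and we may assume $w\le n$, each node has $(n\kappa/\varepsilon)^{O(w)}$ labels. Every constraint involves only a node and its children. A pass from the leaves to the root therefore finds a valid labeling of maximum score in the stated time. We return its set $S$ of deleted leaves.

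**Step 4: every nearby set is represented.** Take $S'$, its anchors and $c$ from Step 1. On $S'$, round $c$ toward zero to multiples of $h$. Round the fields of $c$ to the nets. By (1) and $|R_{ij}|\le1$, this gives a valid labeling with score at least
$$
\langle a^0-a^{S'},y'\rangle-h\sqrt n\,\|r'\|_2 . \tag{2}
$$
The choice $S'=S_0$ shows that a valid labeling exists.

**Step 5: every valid labeling is accurate.** The leaves of a group are connected through nodes that split it, up to the two children of their lowest common ancestor. They therefore agree on one anchor, which is kept. Hence $S\in\mathcal F$, and $t$ is constant on groups.

Induction from the leaves gives
$$
\|O_A-R_{A^c,A}\hat c_A\|_\infty\le3h(2|A|-1).
$$
Passing from $A$ to its child $A_1$ thus adds at most $6h|A_2|$ to the error of the incoming field. Induction from the root gives
$$
\|F_A-R_{A,A^c}\hat c_{A^c}\|_\infty\le6h|A^c| .
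$$
It follows that $|(R\hat c-a^0)_i|\le6hn$ for every $i\in S$.

The vector $b=b^0+\hat c-t$ is supported on $S$, and $\{R(b-b^S)\}_S=(R\hat c-a^0)_S$. Proposition 1 gives $\|b-b^S\|_2\le6\kappa n^{3/2}h$. Because $\langle t,r'\rangle=0$, the score equals $\langle b-b^0,r'\rangle$. On the other hand, $\langle a^0-a^S,y'\rangle=\langle b^S-b^0,r'\rangle$. These two quantities differ by at most $6\kappa n^{3/2}h\|r'\|_2$. Combining this with (2),
$$
\langle a^S-a^{S'},y'\rangle\le7\kappa n^{3/2}h\|r'\|_2\le\varepsilon\sigma\|r'\|_2 . \qquad∎
$$

## A4 Proof of Theorem 2

If $Ry=0$, every influence is zero by Proposition 1. Assume that $D=\|Ry\|_1>0$.

**Step 1: correctness.** We show that every optimal weight vector $a^\star$ satisfies $\|a^\star-a^{S_0}\|_\infty\le\sigma$ throughout. This holds initially by the definition of $\zeta$. Suppose it holds at the start of a pass, and write $a^1=a^{S(y)}$. Lemma 1 gives
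$$
\langle a^{S(y')}-a^\star,y'\rangle\le\eta\qquad\text{for all }y'\in Y. \tag{3}
$$
If the test passes, then for each $i$ and both signs,
$$
\langle a^1-a^\star,y\rangle\pm\delta(a_i^1-a_i^\star)\le3\eta .
$$
The first term is nonnegative, so $\|a^1-a^\star\|_\infty\le3\eta/\delta=\sigma/2$. A failed test changes neither $S_0$ nor $\sigma$. The claim is thus preserved. At termination $\sigma<\zeta$, which forces $a^{S_0}=a^\star$.

**Step 2: progress.** Suppose that $\delta\le\delta(y)$. By the definition of the margin, $a^\star$ remains optimal for every $y'\in Y$. The margin and (3) also give
$$
\delta\|a^1-a^\star\|_\infty\le\langle a^1-a^\star,y\rangle\le\eta .
$$
Hence $\langle a^1-a^{S(y')},y'\rangle\le\langle a^1-a^\star,y'\rangle\le2\eta$, and the test passes.

**Step 3: cost.** By Step 2, $\delta$ never falls below $\min\{D,\delta(y)/2\}$. There are $O(\log(2/\zeta))$ successful passes and $O(\log(2+D/\delta(y)))$ failed ones. Each makes $2n+1$ calls to Lemma 1. Since $\|Ry'\|_2\le2D$, it suffices to take $\varepsilon=\delta/(12D)$. Finally, $D\le\sqrt n\|Ry\|_2$, and computing $R$ and $a$ takes $L^{O(1)}$ operations. ∎

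**Remark A4.1 (Finite Precision).** For rational $y$, all numbers have polynomial bit length. A real $y$ can instead be read digit by digit. Start with $\delta$ a rational upper bound on $1+\sqrt n\|y\|_2$, tight to a constant factor. In each pass, round $y$ so that every $\langle a^S-a^{S'},y\rangle$ changes by at most $\eta$. Use $\eta=\delta\sigma/16$ and the test threshold $5\eta$. Then (3) holds with $2\eta$, Step 1 holds with $8\eta$, and the computed quantity in Step 2 is at most $5\eta$. The bounds therefore also hold for bit operations, with $1+\|y\|_2$ in place of $\|Ry\|_2$.

## A5 Proof of Theorem 3

**Step 1: few changes of scale.** Fix $i$ and all outcomes other than $y_i$. Let $\psi_i(s)$ be the value of $\min_{S\in\mathcal F}\langle a^S,y\rangle$ when $y_i$ is replaced by $s$. This function is concave and piecewise linear, and its slopes are among the entries $a_i^S$.

Partition the real line into the classes $\{0\}$, $[2^j,2^{j+1})$ and $(-2^{j+1},-2^j]$, for $j\in\mathbb Z$. The slopes of $\psi_i$ occupy at most $N=O(\log(2/\zeta))$ classes. They are monotone, so their class changes at no more than $N$ points. These points do not depend on $y_i$.

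Fix $\nu>0$. By Assumption 2 and a union bound, the following event has probability at least $1-2nN\varphi\nu$:

> For every $i$, all slopes of $\psi_i$ on $[y_i-\nu,y_i+\nu]$ belong to one class.

We work on this event. Let $S^\star$ be an MIS with weights $a^\star$. The entry $a_i^\star$ lies between the one-sided slopes of $\psi_i$ at $y_i$. Classes are intervals, so $a_i^\star$ belongs to the same class as those slopes.

**Step 2: a margin on the deleted coordinates.** Fix $S\in\mathcal F$. Put $d=a^S-a^\star$ and $\Gamma=\langle d,y\rangle=\Delta(S^\star)-\Delta(S)$. For $|s|\le\nu$ we have $\langle a^S,y\rangle+sa_i^S\ge\psi_i(y_i+s)$, and hence
$$
\Gamma\ge\int_0^s\left\{\psi_i'(y_i+z)-a_i^S\right\}dz .
$$
Let $U=S\cup S^\star$. For $i\in U$, at least one of $a_i^S$ and $a_i^\star$ is zero.

- If $a_i^\star=0$, then $\psi_i'=0$ on the whole interval. Taking $s=-\nu\operatorname{sign}(a_i^S)$ gives $\Gamma\ge\nu|d_i|$.
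- If $a_i^\star\ne0$, then $a_i^S=0$. On the interval, $\psi_i'$ has the sign of $a_i^\star$ and at least half its magnitude. Taking $s=\nu\operatorname{sign}(a_i^\star)$ gives $\Gamma\ge\nu|d_i|/2$.

Thus $\|d_U\|_\infty\le2\Gamma/\nu$.

**Step 3: extension to all coordinates.** By Proposition 1, $d=Rc$, where $c=b^{S^\star}-b^S$ is supported on $U$. For each group $g\subseteq U$, subtract a multiple of $\mathbf 1_g$ so that $c$ vanishes at one member of $g$. This leaves $Rc$ unchanged and makes the support of $c$ an admissible subset of $U$. Since $|U|\le2k$,
$$
c^\top Rc=\langle c_U,d_U\rangle\le\|c\|_2\|d_U\|_2\le\sqrt{\kappa\,c^\top Rc}\ \|d_U\|_2 .
$$
Using $R^2\preceq R$, we obtain
$$
\|d\|_\infty^2\le c^\top R^2c\le c^\top Rc\le\kappa\|d_U\|_2^2\le8k\kappa\,\Gamma^2/\nu^2 .
$$
This holds for all $S\in\mathcal F$, so $\delta(y)\ge\nu/\sqrt{8k\kappa}$. Taking $\nu=t\sqrt{8k\kappa}$ proves the tail bound.

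**Step 4: running time.** Choose $t$ so that the tail bound equals $\rho$. Since $k\le n\le L$ and $\log(2/\zeta)=L^{O(1)}$, we have $1/\delta(y)\le L^{O(1)}\sqrt\kappa\,\varphi/\rho$ with probability at least $1-\rho$. Theorem 2 gives the result. ∎

## A6 Proof of Theorem 4

### A common reduction for parts (a) and (b)

Consider integer linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^p$, nonempty finite sets $V_1,\dots,V_m\subset\mathbb Z$, and numbers $D$ and $\chi\in(0,\frac12]$. We wish to distinguish two cases.

- *Yes:* some $\gamma$ with $\|\gamma\|_\infty\le D$ has $\ell_j(\gamma)\in V_j$ for all $j$.
- *No:* $\sum_j\operatorname{dist}(\ell_j(\gamma),V_j)^2\ge\chi$ for all $\gamma\in\mathbb R^p$.

For each $j$ and each $z\in V_j$, create a *main* observation with treatment $z$ and controls equal to the coefficients of $\ell_j$. Set $k=\sum_j|V_j|-m$. For each of the $p+1$ columns, add $2k+1$ observations with entry $\xi$ in that column and zero elsewhere. Here $1/\xi$ is the smallest positive integer with
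$$
(2k+1)\,\xi^2(1+pD^2)\le\frac{\chi}{10^4n}.
$$
After any $2k$ deletions, $\Sigma_{-S}\succeq\xi^2I$. So Assumption 1 holds with $\kappa=\|X\|_F^2/\xi^2$, with no groups and no penalty.

In the No case, every size-$k$ deletion retains at least $m$ main observations. If two of them share a form, then $G(S)\ge\frac12$. Otherwise there is one for each form. Either way, $G(S)\ge\chi$.

In the Yes case, let $S^\circ$ consist of the $k$ main observations that $\gamma$ does not fit. Then $G(S^\circ)\le\chi/(10^4n)$.

Draw $y\sim N(0,I_n)$, run the supposed algorithm, and accept if it returns a size-$k$ set with $G(S)<\chi$. No-instances are never accepted.

For a Yes-instance, use the identity $\|a^S\|_2^2=1/G(S)$. A standard normal variable is below $-0.1$ with probability above $0.46$. So with at least that probability,
$$
\hat\beta_{-S^\circ}<-10\sqrt{n/\chi}.
$$
With probability at least $0.9$, we have $\|y\|_2^2\le10n$. In that case every $S$ with $G(S)\ge\chi$ has $|\hat\beta_{-S}|\le\sqrt{10n/\chi}$. On both events, every MIS has $G(S)<\chi$.

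The procedure thus accepts with probability at least $0.46-0.1-0.1>\frac14$. The digits of $y$ that the algorithm reads can be sampled efficiently, with negligible error in total variation. Repetition gives a randomized decision procedure with one-sided error.

### Part (a)

Take a binary constraint satisfaction problem on a graph $H$, with domain $\{0,\dots,N-1\}$ and $N\ge2$. We may assume that every edge allows some pair. For each vertex $i$, use the form $\gamma_i$ with the set $\{0,\dots,N-1\}$. For each edge $ij$, use the form $\gamma_i+N\gamma_j$ with the set
$$
\{z+Nz':(z,z')\text{ is allowed on }ij\}.
$$
The overlap graph is $H$. A satisfying assignment gives the Yes case with $D=N$.

Put $\chi=(N+2)^{-2}$, and suppose that the squared distances at some $\gamma$ sum to less than $\chi$. Round each $\gamma_i$ to the nearest domain value $z_i$. For each edge, the integer $z_i+Nz_j$ is at distance less than $(1+N+1)/(N+2)=1$ from that edge's set, and so belongs to it. Base-$N$ digits are unique, so $z$ satisfies every constraint. Unsatisfiable instances therefore give the No case.

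Both $L$ and $\kappa$ are polynomial in the size of the instance. By Grohe (2007), binary constraint satisfaction on any recursively enumerable class of graphs with unbounded treewidth is W[1]-hard, with the size of the graph as parameter. This proves the first claim.

For the second claim, $q$-Clique is a binary constraint problem with $q$ variables. Every tree for the resulting design has width at most $q+1$. The exponential time hypothesis excludes time $f(q)N^{o(q)}$ for $q$-Clique on $N$ vertices (Chen et al., 2006). The same reduction applies to the randomized version of the hypothesis.

### Part (b)

Take a Subset Sum instance with positive integers $s_1,\dots,s_p$ and target $s$. Use the forms $\gamma_j-\gamma_{j-1}$ with the sets $\{0,s_j\}$, where $\gamma_0=0$. Add the form $\gamma_p$ with the set $\{s\}$. The overlap graph is a path.

A solution gives the Yes case with $D=\sum_js_j$. If there is no solution, then for any $\gamma$ and any choice of set elements, a signed sum of the $p+1$ errors is a nonzero integer. By Cauchy–Schwarz, the No case holds with $\chi=1/(p+1)$. The bit length $L$ is polynomial, although $\kappa$ need not be. Subset Sum is NP-complete, so the claim follows.

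### Part (c)

Given integers $s_1,\dots,s_{2k}$ with sum zero, it is NP-complete to decide whether some $k$ of them sum to zero. This is equal-cardinality Partition (Garey and Johnson, 1979), after scaling and centering. Put
$$
\varepsilon=\frac1{4(1+\sum_i|s_i|)^2},\qquad N=20k^2 .
$$
Create the following observations $(x,y)$:

- one *item* $\big(1+\varepsilon s_i,\ (1+\varepsilon s_i)^{-1}\big)$ for each $i$;
- $k$ copies of $(-1,1)$ and $2k$ copies of $(0,-1)$;
- $N$ copies each of $(1,0)$ and $(-1,0)$.

Regress $y$ on $x$ and an intercept. The full Gram matrix is at most $(2N+25k)I$. After $2k$ deletions it is at least $(2N-4k)I$. Thus $\kappa=2$ is valid.

For a retained set $K$ of size $n-k$, the slope has the sign of
$$
C_K=\sum_Kx_iy_i-\frac{\big(\sum_Kx_i\big)\big(\sum_Ky_i\big)}{n-k}.
$$
Items have $xy=1$, and all other observations have $xy\le0$. If any deleted observation is not an item, then $\sum_Kx_iy_i\ge1$. Also $|\sum_Kx_i|\le3k$ and $|\sum_Ky_i|\le4k$, so $C_K\ge1-12k^2/(2N)>0$.

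Suppose instead that $k$ items are deleted, and let $s$ be the sum of the retained $s_i$. Then
$$
\sum_Kx_iy_i=0,\qquad\sum_Kx_i=\varepsilon s,\qquad\sum_Ky_i=-\varepsilon s+\vartheta,
$$
where $\vartheta$ is the sum of $\varepsilon^2s_i^2/(1+\varepsilon s_i)$ over the retained items. We have $0\le\vartheta\le\varepsilon/2$. Hence $C_K=\varepsilon s(\varepsilon s-\vartheta)/(n-k)$, which is zero if $s=0$ and positive for every other integer $s$.

The slope after deleting an MIS is therefore zero exactly when the Partition instance has a solution. ∎
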